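# Universality and long-time tails in quantum operator dynamics with non-analytic spectral functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursion method reconstructs a many-body Green's function from $n$ Lanczos coefficients and a model for the level-$n$ Green's function $G_n(z)$. Lunt, Kriecherbauer, McLaughlin and von Keyserlingk proved that $G_n$ approaches universal forms when the spectral function is a power law times an analytic function. That hypothesis excludes generic hydrodynamic tails, and we remove it. We assume that the spectral function has a smooth, regularly decaying high-frequency tail, and that it is positive and Dini continuous apart from a regularly varying factor at zero frequency. The semicircle and Bessel laws then hold up to the real axis, and the Dini condition cannot be weakened. The Airy law holds under a mild extra condition.

We also identify the leading hydrodynamic correction. For power-law tails of the autocorrelation function $C(t)$, under stated regularity conditions, the staggered part of the Lanczos coefficients is asymptotic to $C(T_n)/\int_{-T_n}^{T_n}C$, where $T_n\sim\sum_{k\le n}1/b_k$. For quasi-linear Lanczos growth and $C(t)=O(t^{-1-\epsilon})$ we prove a converse. In that setting, if the tail is regularly varying, the Lanczos estimate of a diffusion constant has the same leading error as the Green–Kubo integral stopped at $T_n$. This confirms two conjectures of the above authors for such tails.

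## I. Introduction

Transport in an interacting quantum system is decided at late times, while exact computations reach only early ones. The recursion method [2] tries to bridge this gap. The Lanczos algorithm turns the evolution of an operator into hopping on a half-line, with amplitudes $b_1,b_2,\dots$. One computes the first $n$ of them. The rest of the chain, the *fast space*, enters only through its Green's function $G_n(z)$, so the method is as good as our knowledge of that function.

Lunt, Kriecherbauer, McLaughlin and von Keyserlingk [1] showed that $G_n$ becomes universal as $n\to\infty$. It follows the semicircle law in the bulk, a Bessel law near zero frequency, and an Airy law at the edges. They assume a spectral function $\Phi(\omega)\propto|\omega|^\rho e^{-Q(\omega)}$ with $Q$ analytic in a sector and in a disk about the origin.

Hydrodynamics generically violates this assumption. A tail $C(t)\sim t^{-3/2}$ gives $\Phi$ a cusp $|\omega|^{1/2}$, and a tail $1/t$ gives a logarithm. Even $a|\omega|^{-1/2}+b$ is excluded unless $b=0$. Ref. [1] names analyticity as its main caveat and makes two conjectures:

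1. The semicircle law survives at $\omega=0$ when $C(t)$ decays algebraically but faster than $1/t$.
2. For the quasi-linear growth of $b_n$ expected in chaotic systems [3], the convergence is then only polylogarithmic in $n$.

We prove universality with no analyticity assumption. For positive spectral functions with a regular high-frequency tail, we establish the first conjecture whenever $C(t)=O(t^{-1-\epsilon})$. We establish the second, with its exact constant, whenever the tail of $C$ is regularly varying with index below $-1$.

### A. Relation to previous work

The product formula for diffusion constants appears in Refs. [1,4]. Pinna, Lunt and von Keyserlingk [5] assume that it converges, relate its rate to the staggering of $b_n$, and conjecture a link between staggering and the smoothness of $\Phi$. A continuum argument connecting logarithmic staggering with power-law decay was given in Ref. [6]. The time scale $\sum 1/b_k$ also appears in light-cone bounds on the Krylov chain [7]. Murugan, Van Zyl and Watanabe [8] treat gapped spectra under the regularity hypotheses of Ref. [1].

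Non-analytic weights have a long history in the theory of orthogonal polynomials. Kriecherbauer and McLaughlin [9] analyzed $e^{-|x|^p}$, including the effect of its cusp on $b_n$. Levin and Lubinsky [10] obtained polynomial asymptotics for convex potentials of superlinear growth. McLaughlin and Miller [11] treated varying potentials with two Lipschitz derivatives. Eichinger, Lukić and Woracek [12] characterized universality of the Christoffel–Darboux kernel by a purely local condition. That condition does not suffice for $G_n$ on the real axis, as Proposition 1 shows.

The closest analogues of our tail laws are on the unit circle. Inoue [13] found the same ratio formula for partial autocorrelation functions. Baxter's theorem and its scattering-function proof [14] relate the decay of recurrence coefficients to the decay of Fourier coefficients.

## II. Synopsis

Theorem 1 gives the three universal forms of $G_n$. Theorem 2 finds the staggering when $\Phi$ has a power-law or logarithmic singularity at zero. Theorem 3 treats integrable tails and gives the converse. Theorem 4 gives transport coefficients and the error of their finite-$n$ estimates.

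The proofs replace the weight by an $n$-dependent analytic one, apply the steepest descent method [15,16,17] to it, and then return to the true weight. Approximating the *reciprocal* of the rough factor, and returning through an integral equation, are ideas of Bernstein and Szegő [18]. The difficulty here is that the bandwidth grows like a power of $n$, while the resolution $1/T_n$ may improve only logarithmically.

There are three limitations. We still require smoothness at very high frequencies. The errors in Theorem 1 are $o(1)$, whereas Ref. [1] has explicit rates in its analytic class. As in Ref. [1], the hypotheses concern $\Phi$ and are not verified for any particular Hamiltonian.

Sections III–V fix notation and assumptions, and Secs. VI–VIII state the results. The theorems are proved in the Supplemental Material.

## III. Background

Let $w=\Phi/2\pi$ be even and integrable. We write $\hat f(t)=\int f(x)e^{itx}dx$, so that $C=\hat w$. The orthonormal polynomials $p_n(x)=y_nx^n+\cdots$ of $w$ satisfy $xp_n=b_{n+1}p_{n+1}+b_np_{n-1}$. The level-$n$ Green's function is [19]

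$$
G_n(z)=\frac{q_n(z)}{b_nq_{n-1}(z)},\qquad q_n(z)=\int\frac{p_n(x)w(x)}{z-x}\,dx .
\tag{1}
$$

It obeys $G_n=1/(z-b_{n+1}^2G_{n+1})$, with $G_0(z)=p_0^2\int w(x)\,dx/(z-x)$.

## IV. Statement of assumptions on the spectral function

**Assumption H (high frequencies).** On some half-line $[x_0,\infty)$, the function $U=-\log w$ is $C^\infty$ with $U'>0$, and each $x^{k-1}U^{(k)}/U'$ is bounded. Moreover,

$$
\lim_{x\to\infty}\frac{xU''(x)}{U'(x)}=p-1\ge0,\qquad \int^\infty\frac{U'(x)}{x}\,dx=\infty .
$$

**Assumption L (finite frequencies).** We have $w=|x|^\rho e^{-U_1-U_2}$, with $\rho>-1$ and $U_1,U_2$ even and real, where:

- $U_1$ is Dini continuous on compact intervals, meaning that its modulus of continuity $\varpi$ satisfies $\int_0^1\varpi(t)\,dt/t<\infty$;
- $U_2$ has bounded support, is $C^2$ off the origin, and $|xU_2'|+|x^2U_2''|\to0$ as $x\to0$.

We call $\Phi$ *regular* if $\rho=0$ and $U_2=0$.

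By Cauchy's estimates, every weight treated in Ref. [1] satisfies H and L. So do the three singularities mentioned in the Introduction, given a suitable high-frequency tail, and so does the borderline growth $U=x/\log x$. If the integral in H converges, Krein's theorem [20] says that the Lanczos coefficients no longer determine $\Phi$.

## V. Coulomb gas and the return time

Choose a smooth even $Q$, equal to $U_1$ for large $|x|$, such that

$$
\lambda(x):=xQ'(x)=\Lambda(x^2),\qquad \Lambda\in C^\infty[0,\infty),\quad\Lambda(0)=0,\quad\Lambda'>0 .
$$

This is possible by H, and all results hold for any such choice. Define $\beta_n$, $H_n$ and $\sigma_n$ by

$$
\frac1\pi\int_0^{\beta_n}\frac{\lambda(s)\,ds}{\sqrt{\beta_n^2-s^2}}=n+\frac\rho2,\qquad
H_n(x)=\frac2\pi\int_0^{\beta_n}\frac{\lambda(s)-\lambda(x)}{s^2-x^2}\frac{ds}{\sqrt{1-s^2/\beta_n^2}},
\tag{2}
$$

and $\sigma_n(x)=H_n(x)\sqrt{1-x^2/\beta_n^2}/2\pi$. Then $\sigma_n$ is the equilibrium density of charge $n+\rho/2$ on $[-\beta_n,\beta_n]$. The *return time* and the *staggering* are

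$$
T_n=2\pi\sigma_n(0),\qquad s_n=(-1)^n\left(b_n-\tfrac12\beta_n\right).
$$

We will see that $T_n\sim\sum_{k\le n}1/b_k$. This is the time a wave with velocity $2b_k$ takes to reach site $n$ and come back.

## VI. Universality of the level-$n$ Green's function

Put $\nu=(\rho-(-1)^n)/2$ and $\nu'=(\rho+(-1)^n)/2$, and define

$$
\mathsf h_\nu(\zeta)=\sqrt{\pi\zeta/2}\;e^{-i(\zeta-\nu\pi/2-\pi/4)}H^{(1)}_\nu(\zeta),\qquad \mathcal A(f)=\operatorname{Ai}(e^{-2\pi i/3}f).
$$

These functions have no zeros in the closed upper half-plane with the origin removed, and $\mathcal A(0)\ne0$. Also $\mathsf h_\nu\to1$ at infinity and $\mathsf h_{\pm1/2}=1$.

**Theorem 1.** *Assume H and L. Then $s_n\to0$ and $T_n\sim\sum_{k\le n}1/b_k\to\infty$.*

*(a) For each $c>0$, uniformly for $\operatorname{Im}z>0$ and $|z|\ge c/T_n$,*

$$
\boxed{\;b_nG_n(z)=\frac{z-\sqrt{z^2-\beta_n^2}}{\beta_n}\;\frac{\mathsf h_\nu(T_nz/2)}{\mathsf h_{\nu'}(T_nz/2)}+o(1).\;}
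$$

*If $\Phi$ is regular, the second factor equals $1$ and the formula holds uniformly in the whole upper half-plane.*

*(b) Suppose also that $p<3$, or that $U_1$ is locally Hölder with exponent $1/3$. Let $d_n=(2\beta_n/H_n(\beta_n)^2)^{1/3}\asymp\beta_nn^{-2/3}$. Uniformly for bounded $f$ with $\operatorname{Im}f>0$,*

$$
b_nG_n(\beta_n+d_nf)=1-\sqrt{\frac{2d_n}{\beta_n}}\,\frac{\mathcal A'(f)}{\mathcal A(f)}+o(n^{-1/3}).
$$

If $C(t)=O(t^{-1-\epsilon})$, then $\Phi$ is Hölder continuous. It is therefore regular if it is positive, and part (a) gives the first conjecture.

**Proposition 1.** *Let $\varpi$ be a modulus of continuity with $\int_0^1\varpi(t)\,dt/t=\infty$. There is a positive $\Phi$ with modulus $O(\varpi)$, Gaussian at high frequencies, for which the semicircle law fails at $\omega=1$.*

*Proof.* Take $w=e^{-x^2}+\chi(x)\varpi((|x|-1)_+)$, where $\chi\ge0$ is a smooth even cutoff equal to $1$ on $[-2,2]$. Then $\operatorname{Re}G_0(1+iy)\to-\infty$ as $y\downarrow0$. Since $q_n-p_nG_0/p_0^2$ is a polynomial, Eq. (1) gives $b_nG_n(1+i0)=p_n(1)/p_{n-1}(1)$. This is real or infinite for every $n$, while the semicircle value tends to $-i$. ∎

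## VII. Hydrodynamic contributions to the Lanczos coefficients

First consider a singular spectral function, with running exponent $\rho_{\rm eff}(\omega)=\omega\Phi'(\omega)/\Phi(\omega)$.

**Theorem 2.** *Assume H, and let $\Phi$ be positive and $C^2$ on $(0,\infty)$. Suppose that, as $\omega\downarrow0$, $\rho_{\rm eff}$ is nonzero, tends to $\rho>-1$, and satisfies $\omega\rho_{\rm eff}'/\rho_{\rm eff}\to0$. Then*

$$
s_n\sim-\frac{\rho_{\rm eff}(1/T_n)}{2T_n}.
$$

*If $|\rho|<1$, this is equivalent to*

$$
\boxed{\;s_n\sim\frac{C(T_n)}{\int_{-T_n}^{T_n}C(t)\,dt}.\;}
\tag{3}
$$

For analytic $Q$ and $\rho\neq0$ this is the staggered term in Theorem 1 of Ref. [1]. The unstaggered term there corresponds to the shift $\rho/2$ in Eq. (2). A logarithmic divergence of $\Phi$, as in two-dimensional diffusion, gives $s_n\sim1/(2T_n\log T_n)$.

Now let $m$ be a positive, non-increasing function on $[0,\infty)$, regularly varying with index $-\alpha<-1$. An example is $m(t)=(1+t)^{-\alpha}$.

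**Theorem 3.** *Assume H, and let $\Phi$ be continuous and positive on $\mathbb R$.*

*(a) Suppose $p<3$ and $\alpha(p-1)<p$. If $C(t)=(A+o(1))m(t)$, then*

$$
s_n=\left(\frac{A}{\Phi(0)}+o(1)\right)m(T_n).
$$

*(b) Suppose $p=1$ and $C(t)=O(t^{-1-\epsilon})$ for some $\epsilon>0$. If $s_n=(B+o(1))m(T_n)$, then $C(t)=(B\Phi(0)+o(1))m(t)$.*

For $A\neq0$, part (a) is again Eq. (3). In the chaotic case $p=1$ it applies to every $\alpha>1$.

## VIII. Hydrodynamics from the zero mode

For even $n$, the recurrence gives $p_n(0)^2=p_0^2\prod_{k\le n/2}b_{2k-1}^2/b_{2k}^2$. The usual estimate of $\Phi(0)$ is $\Phi_n^{\rm est}=2/(b_np_n(0)^2)$.

**Theorem 4.** *Let $n\to\infty$ through even values.*

*(a) Under H and L,*

$$
b_n\,p_n(0)^2\,\Phi(1/T_n)\to\frac{2^{1-2\rho}\,\pi}{\Gamma\!\left(\frac{1+\rho}2\right)^2}.
$$

*In particular, $\Phi^{\rm est}_n\to\Phi(0)$ for regular $\Phi$.*

*(b) Under the hypotheses of Theorem 3(a), $ib_nG_n(i0)=\Phi(0)/\Phi_n^{\rm est}$ and*

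$$
\boxed{\;\Phi(0)-\Phi_n^{\rm est}=(2A+o(1))\int_{T_n}^\infty m(t)\,dt.\;}
$$

For $A\ne0$, the first $n$ Lanczos coefficients thus make the same leading error as stopping the Green–Kubo integral at time $T_n$. Take $C(t)\sim At^{-3/2}$. The error is asymptotic to $4A\sqrt{a/\log n}$ if $b_n\sim an$, and to $4A\sqrt{2a}/\log n$ if $b_n\sim an/\log n$. This is the second conjecture.

---

# Supplemental Material

We drop the subscript $n$ from $\beta,T,H,\sigma$, and write $z=x+iy$ and $\langle x\rangle=\sqrt{1+x^2}$. Implied constants never depend on $n$. We fix a small $\epsilon<1/(20p)$. The exponent $M$ can be made as large as we wish in the construction below, and may change from line to line. The matrices $\sigma_2,\sigma_3$ are Pauli matrices.

## S1. Properties of the equilibrium measure

The standard formulas for a one-interval equilibrium measure [21] give $\int\sigma=n+\rho/2$ and, for a constant $l$,

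$$
Q(x)+l=2\int\log|x-s|\,\sigma(s)\,ds+\mathbf 1_{|x|>\beta}\int_\beta^{|x|}H(s)\sqrt{s^2/\beta^2-1}\,ds .
\tag{S1}
$$

**Lemma 1.**

*(a) $|H^{(k)}(x)|\lesssim\langle x\rangle^{-k}H(x)$ on $\mathbb R$, for each $k$.*

*(b) For $|x|\le3\beta$ we have $T\langle x\rangle^{-\epsilon}\lesssim H(x)\lesssim T$ and $|Q'(x)|\lesssim T$. For $|x|\ge\beta/2$ we have $H(x)\asymp\beta\lambda(x)/x^2$.*

*(c) $\lambda(\beta)\asymp n$, $\beta=n^{1/p+o(1)}$, $T\to\infty$, and $n\lesssim T\beta\le n^{1+o(1)}$. Treating $n$ as continuous, $dT/dn=2/\beta$, $(\log\beta)'\asymp1/n$, and $(\log\beta)''=O(n^{-2})$.*

*(d) If $p<3$, then $\vartheta_n(x)=2\pi\int_0^x\sigma-Tx$ and each of its derivatives are bounded on compact sets. If $p=1$, then $\vartheta_n=\vartheta+O(n^{-1/2})$ there, for a fixed smooth $\vartheta$.*

*Proof.* The ratio $x\lambda'/\lambda$ is bounded above and below on $(0,\infty)$ and tends to $p$ at infinity. Hence $\lambda(x)=x^{p+o(1)}$ and $n\asymp\lambda(\beta)$. Assumption H also gives $|\Lambda^{(k+1)}(X)|\lesssim(1+X)^{-k}\Lambda'(X)$.

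The difference quotient in Eq. (2) equals $\int_0^1\Lambda'(tx^2+(1-t)s^2)\,dt$. Differentiating in $x^2$ and using $t/(1+tx^2)\le1/(1+x^2)$ proves (a).

The same quotient is comparable to $\lambda(r)/r^2$, where $r=\max(s,|x|)$. Therefore $T\asymp\int_0^\beta\lambda(s)s^{-2}ds\to\infty$, and

$$
H(x)\asymp\frac{\lambda(x)}x+\int_x^\beta\frac{\lambda(s)}{s^2}\,ds\qquad(1\le x\le\beta).
$$

For $|x|\ge\beta/2$ we get $H\asymp\beta\lambda(x)/x^2$. Since $p\ge1$, we have $\lambda(x)/x\lesssim\int_0^x\lambda(s)s^{-2}ds\lesssim x^\epsilon\lambda(x)/x$ for $x\geq1$ and any $\epsilon>0$. This proves (b), and $x=\beta$ gives the bounds on $T\beta$.

Substitute $s=\beta t$ in Eq. (2) and differentiate. One integration by parts gives

$$
\frac{dn}{d\beta}=\frac\beta\pi\int_0^1\frac{Q''(\beta t)\,dt}{\sqrt{1-t^2}}=\frac\beta2\frac{dT}{d\beta}.
$$

The bounds on $(\log\beta)'$ and $(\log\beta)''$ follow from $x\lambda'\asymp\lambda$ and $|x^2\lambda''|\lesssim\lambda$.

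For (d), write $\vartheta_n'=H(x)(\sqrt{1-x^2/\beta^2}-1)+H(x)-H(0)$. The first term and its derivatives are $O(T/\beta^2)$. The difference $H(x)-H(0)$ is the integral in Eq. (2) with kernel $(x^2\lambda(s)/s^2-\lambda(x))/(s^2-x^2)$. For bounded $x$, this kernel and its $x$-derivatives are $O(\langle s\rangle^{-2}+\lambda(s)\langle s\rangle^{-4})$. That is integrable for $p<3$, and is $O(\langle s\rangle^{-2})$ for $p=1$. ∎

## S2. An analytic approximation of the weight

Write

$$
w=\frac{|x|^\rho e^{-Q}}{v},\qquad v=v_1v_2,\qquad v_1=e^{U_1-Q},\qquad v_2=e^{U_2}.
$$

Both $v_j$ equal $1$ outside some interval $[-L,L]$. Let $I=[-L-1,L+1]$, and let $\varpi$ now denote the modulus of continuity of $v_1$. Put

$$
\ell(x)=\langle x\rangle\,(T\langle x\rangle)^{-\epsilon},\qquad \Omega=\{|y|<4\ell(x)\}.
$$

### The smooth factor

**Lemma 2.** *There is an even function $\tilde H$, analytic in $\Omega$ and real on $\mathbb R$, such that:*

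- *$\tilde H(z)=H(x)(1+o(1))$ uniformly in $\Omega$;*
- *$|\tilde H-H|\lesssim(T\langle x\rangle)^{-M}$ on $\mathbb R$;*
- *$\tilde\sigma=\tilde H\sqrt{1-x^2/\beta^2}/2\pi$ has mass $n+\rho/2$ on $[-\beta,\beta]$.*

*Proof.* Take the almost analytic extension $H^e=\sum_{k\le k_0}H^{(k)}(x)(iy)^k/k!$. Lemma 1(a) gives $H^e=H(x)(1+O(T^{-\epsilon}))$ in $\Omega$. It also shows that $H/T$ and $T/H$ grow at most polynomially. For large $k_0$ we therefore have $|\bar\partial H^e|\lesssim(T\langle x\rangle)^{-4M}$. Set

$$
\tilde H(z)=H^e(z)-\frac1{(1+z^2)^{M}}\left[\frac1\pi\int_\Omega\frac{(1+s^2)^M\,\bar\partial H^e(s)}{z-s}\,d^2s+c_0\right].
$$

This function is analytic and has the required symmetries. The integral is $O(T^{-4M})$, and a real $c_0$ of the same order fixes the mass. ∎

Define $\tilde Q$ by Eq. (S1), with $\tilde H,\tilde\sigma$ in place of $H,\sigma$ and the same $l$. The difference $\tilde\sigma-\sigma$ is even, has zero mass, and is $O((T\langle x\rangle)^{-M})$. Consequently

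$$
|\tilde Q-Q|\lesssim T^{-M}\min(\langle x\rangle,\beta)^{-2},\qquad\|(\tilde Q-Q)'\|_{L^2}\lesssim T^{-M}.
\tag{S2}
$$

The second bound uses the $L^2$ boundedness of the Hilbert transform. It makes $\tilde Q-Q$ Hölder continuous with exponent $1/2$.

### The rough factor

Let $k$ be a real even Schwartz function with $\hat k=1$ near $0$ and $\operatorname{supp}\hat k\subset[-1,1]$. Let $\tau(z)=\delta T\tanh z$, where $\delta>0$ is a small constant fixed below. Put $V_j=v_j\circ\tau^{-1}$ on $(-\delta T,\delta T)$ and $V_j=1$ elsewhere. Define

$$
\tilde v_j(z)=\frac{(k*V_j)(\tau(z))}{(k*V_j)(\delta T)},\qquad\tilde v=\tilde v_1\tilde v_2,\qquad\tilde u=\log\tilde v .
$$

Write $\{t\}=\max(|t|,1/|t|)$ and $\gamma=\min(1,1+\rho)/10$. Assumption L gives

$$
e_T:=\sup_{t\neq0}\,\{t\}^{-\gamma}\left(|t(\log V_2)'|+|t^2(\log V_2)''|\right)\to0 .
$$

**Lemma 3.** *For large $n$, $\tilde v$ is analytic in $\Omega$ and positive on $\mathbb R$, and the following hold.*

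*(a) $|\tilde u(x)-\tilde u(x')|\le O(1)+\log(1+T|x-x'|)$, and $|\tilde u(x)|\lesssim1+|\log|x||$ on $I$. Also $\tilde v(z/T)/v(1/T)\to1$ locally uniformly in $\mathbb C$.*

*(b) $|\tilde v(z)|\lesssim\tilde v(x)\exp(C_0\delta T|y|e^{-|x|})$ in $\Omega$, with $C_0$ independent of $\delta$.*

*(c) $|\tilde u|+|\tilde u'|\lesssim T^{-M}e^{-|x|}$ on $\mathbb R\setminus I$. For $z\in\Omega$ with $|x|\ge\beta/2$, $\tilde u(z)=O(e^{-\beta/2})$.*

*(d) On $I$, $|\tilde v/v-1|\lesssim\varpi(1/T)+e_T\{Tx\}^{2\gamma}\langle Tx\rangle^{-2}+T^{-M}$.*

*Proof.* The points of $\tau(\mathbb R\setminus I)$ are at distance $\gtrsim T$ from the support of $V_j-1$. The rapid decay of $k$ then gives (c), and shows that the denominators are $1+O(T^{-M})$.

We have $|V_1(t)-V_1(t')|\lesssim\varpi(1/T)\langle t-t'\rangle$. Hence $k*V_1-V_1=O(\varpi(1/T))$ on $\mathbb R$, and $k*V_1\to V_1(0)$ locally uniformly in $\mathbb C$.

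For $V=V_2$, Assumption L gives the Potter bound $V(t')/V(t)\lesssim\{t'/t\}^\gamma$. With the definition of $e_T$, this yields $|V(t)/V(1)-1|\lesssim e_T\{t\}^{2\gamma}$. Thus $k*V=V(1)(1+O(e_T))$ on bounded subsets of $\mathbb C$. For real $|t|\ge2$, expand $V$ to second order on $|t'-t|\le|t|/2$. The linear term cancels because $k$ is even, and the remaining range is controlled by the decay of $k$. Altogether,

$$
\left|\frac{(k*V)(t)}{V(t)}-1\right|\lesssim e_T\{t\}^{2\gamma}\langle t\rangle^{-2},\qquad (k*V)(t)\asymp V(\langle t\rangle).
$$

This proves (d), and the Potter bound now gives (a).

Finally, the Paley–Wiener estimate $|k(t+it')|\lesssim\langle t\rangle^{-M}e^{|t'|}$ gives $|\tilde v_j(z)|\lesssim\tilde v_j(x)e^{2|\tau(z)-\tau(x)|}$. Since $|\tau'(z)|\lesssim\delta Te^{-2|x|}$ in $\Omega$, (b) follows. ∎

The approximating weight is $\tilde w=|x|^\rho e^{-\tilde Q}/\tilde v$. We write $w=(1+\eta)\tilde w$.

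### The Szegő function

Let $r(z)=\sqrt{z^2-\beta^2}$ and

$$
\log D(z)=-\frac{r(z)}{2\pi}\int_{-\beta}^\beta\frac{\tilde u(s)}{\sqrt{\beta^2-s^2}}\frac{ds}{z-s}.
$$

The product of the two boundary values of $D$ on $(-\beta,\beta)$ is $1/\tilde v$. For a real function $f$, put $f^{+}(z)=\frac1{2\pi i}\int f(s)\,ds/(s-z)$ in the closed upper half-plane. On $\mathbb R$, put $f^-=\overline{f^+}=f-f^+$.

Lemma 3 gives $\int\langle s\rangle|\tilde u|\lesssim1$. The kernels of $2\log D$ and $-2\tilde u^+$ differ by a constant multiple of

$$
\frac{s+z}{\sqrt{\beta^2-s^2}\,\big(\sqrt{\beta^2-z^2}+\sqrt{\beta^2-s^2}\big)},
$$

and $\tilde u$ is exponentially small for $|s|>\beta/2$. Hence, for $y\ge0$ and $|z\pm\beta|\ge1$,

$$
2\log D(z)=-2\tilde u^+(z)+O\!\left(\beta^{-2}\min(\langle z\rangle,\beta)\right).
\tag{S3}
$$

The function $2\operatorname{Re}\tilde u^+$ is the Poisson integral of $\tilde u$. Lemma 3(a) therefore gives

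$$
\left|\log\big(|D(z)|^2\tilde v(x)\big)\right|\le O(1)+\log(1+T|y|).
\tag{S4}
$$

In the disk $|z-\beta|<2\ell(\beta)$, put $F=D\tilde v^{1/2}$. There $(\log F)/r$ is analytic, so Eq. (S3) and the maximum principle give

$$
|\log F(z)|\lesssim\beta^{-1}\left|(z-\beta)/\ell(\beta)\right|^{1/2}.
\tag{S5}
$$

This extends Eq. (S4) to the edges.

## S3. Riemann–Hilbert steepest descent analysis

### Normalization

Let $Y$ be the Fokas–Its–Kitaev matrix [15] of $w$. Its first column is $(p_n/y_n,\,-2\pi iy_{n-1}p_{n-1})^T$. Its second column is $\frac1{2\pi i}\int w(s)(\cdot)\,ds/(s-z)$ applied to the first. It has determinant $1$ and jump $\left(\begin{smallmatrix}1&w\\0&1\end{smallmatrix}\right)$ on $\mathbb R$. Let $\tilde Y$ be the same matrix for $\tilde w$.

Define

$$
\mathcal E(z)=\frac{z^{-\rho/2}}{D(z)}\exp\left(\int\log(z-s)\,\tilde\sigma(s)\,ds-\frac l2\right).
$$

This function is analytic off $[-\beta,\beta]$, and $\mathcal E\sim c_*z^n$ with $c_*>0$. Put

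$$
X=c_*^{\sigma_3}Y\mathcal E^{-\sigma_3}=\mathbb 1+X_1/z+\cdots,\qquad \tilde X=c_*^{\sigma_3}\tilde Y\mathcal E^{-\sigma_3}.
$$

Orthogonality and Eq. (1) give

$$
b_n^2=(X_1)_{12}(X_1)_{21},\qquad G_n=\frac{X_{12}}{(X_1)_{12}X_{22}},\qquad y_n^2=\frac{ic_*^2}{2\pi(X_1)_{12}}.
\tag{S6}
$$

On $(-\beta,\beta)$ we have $\tilde w\mathcal E_+\mathcal E_-=1$. So $\tilde X$ has jump $\left(\begin{smallmatrix}\mathcal S&1\\0&1/\mathcal S\end{smallmatrix}\right)$ there, where $\mathcal S=\mathcal E_-/\mathcal E_+$. This function continues into the upper part of $\Omega$ as

$$
\mathcal S=(-1)^ne^{2i\zeta-i\pi\rho\operatorname{sgn}(x)/2},\qquad 2i\zeta(z)=i\int_0^z\tilde H(s)\sqrt{1-s^2/\beta^2}\,ds+2\log D(z)+\tilde u(z).
\tag{S7}
$$

For $x>\beta$ the jump is upper triangular, with off-diagonal entry $e^{-2\xi}/(D^2\tilde v)$, where

$$
\xi(z)=\frac12\int_\beta^z\tilde H(s)\sqrt{s^2/\beta^2-1}\,ds .
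$$

Near $\beta$ we have $\mathcal S=e^{2\xi}F^2$. The lower half-plane and the left edge follow by symmetry.

### Opening the lens

By Lemma 1(b), we can fix $\delta$ so small that the growth in Lemma 3(b) is dominated by the decay from the integral in Eq. (S7). With Lemma 2 and Eq. (S4), this gives

$$
|\mathcal S(z)|\lesssim(1+Ty)\exp\left(-cyH(x)\sqrt{1-x^2/\beta^2}\right)
\tag{S8}
$$

for $|x|\le\beta-\ell(\beta)$ and $0\le y<4\ell(x)$.

Open a lens of height $\ell(x)$ if $\rho=0$, and of height $\min(|x|,\ell(x))$ otherwise. In its upper half set $Z=\tilde X\left(\begin{smallmatrix}1&0\\-\mathcal S&1\end{smallmatrix}\right)$, and make the symmetric change below. Elsewhere set $Z=\tilde X$. The jump on $(-\beta,\beta)$ becomes $i\sigma_2$. It is solved by

$$
N=a^{\sigma_2},\qquad a(z)=\left(\frac{z-\beta}{z+\beta}\right)^{1/4}.
$$

Note that $N$ commutes with $\sigma_2$, that $N^TN=\mathbb 1$, and that $N=\mathbb 1-\beta\sigma_2/(2z)+\cdots$.

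Outside the edge disks $|z\mp\beta|<2\ell(\beta)$, Lemma 1(b) and Eq. (S8) show that the jumps on the lens boundary and on the real rays are $\mathbb 1+O(e^{-c\sqrt{T|z|}})$.

### Parametrix near the edges

By Lemma 2, $f=(3\xi/2)^{2/3}=(1+o(1))(z-\beta)/d_n$ is conformal in the edge disk. We use the standard Airy model [16], in the following normalization (compare [1]). There is a matrix $\Psi(f)$, bounded near $0$, which has the jumps of $Z$ with $F=1$ and satisfies

$$
\Psi=f^{\sigma_2/4}\left(\mathbb 1+\frac{A_1}\xi+O(\xi^{-2})\right),\qquad
\frac{\Psi_{22}+i\Psi_{12}}{\Psi_{22}-i\Psi_{12}}=\frac{\mathcal A'(f)}{\mathcal A(f)}\quad(\operatorname{Im}f>0).
$$

Here $A_1$ is a constant *symmetric* matrix. The parametrix is

$$
P=NF^{-\sigma_3}f^{-\sigma_2/4}\,\Psi(f)\,F^{\sigma_3}.
$$

The factor to the left of $\Psi$ is analytic, and $|P|\lesssim n^{1/6}$ in the disk. On the boundary circle, $|\xi|\gtrsim n^{1-2\epsilon}$ and $|N|^2\lesssim n^\epsilon$. Since $\operatorname{tr}(\sigma_2A_1)=0$, Eq. (S5) shows that $\Delta=PN^{-1}-\mathbb 1$ satisfies

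$$
\Delta=O(n^{-1+3\epsilon}),\qquad\oint|\operatorname{tr}(\sigma_2\Delta)|\,|dz|=O(n^{-1+7\epsilon}).
\tag{S9}
$$

### Parametrix near the origin

The function $\zeta$ is real on $\mathbb R$, so it extends by reflection to an odd analytic function near $0$. We claim that

$$
\zeta(z/T)\to z/2\quad\text{locally uniformly in }\mathbb C .
\tag{S10}
$$

For $\operatorname{Im}z>0$, evenness gives

$$
2\tilde u^+(z/T)-\tilde u(0)=\frac1{\pi i}\int\frac{z\,(\tilde u(s/T)-\tilde u(0))}{s^2-z^2}\,ds .
$$

This tends to zero by Lemma 3(a) and dominated convergence. Equation (S3) then gives (S10) pointwise in the upper half-plane. By Eq. (S4) and Lemma 3(a), $\operatorname{Im}\zeta(z/T)$ is locally bounded. Vitali's theorem completes the proof of the claim.

Choose $K\to\infty$, with $K\le\log T$, so slowly that (S10) is uniform on $|z|\le2K$. Then $\zeta$ is conformal on $|z|<K/T$, and $\zeta'(0)\sim T/2$.

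For $\rho\ne0$ we use the Bessel model [17] in this disk. For $\varsigma\in\{\nu,\nu'\}$, consider the row

$$
\left(\zeta^{(1-\rho)/2}J_\varsigma(\zeta),\ \tfrac12\zeta^{(1+\rho)/2}H^{(1)}_\varsigma(\zeta)\right),
$$

with $H^{(1)}_\varsigma$ replaced by $-H^{(2)}_\varsigma$ in the lower half-plane. Its first entry is entire, and its jump on $\mathbb R$ is $\left(\begin{smallmatrix}1&|\zeta|^\rho\\0&1\end{smallmatrix}\right)$.

Stack the rows for $\nu$ and $\nu'$, and multiply on the right by $\mathcal E_0^{-\sigma_3}$. Here $\mathcal E_0=i^ne^{i\pi\rho/4}\zeta^{-\rho/2}e^{-i\zeta}$ in the upper half-plane, extended by reflection. By Eq. (S7), the result has exactly the jump of $\tilde X$. Rescale the rows by constants, multiply on the left by the analytic matrix $N_0=((\beta-z)/(\beta+z))^{\sigma_2/4}$, and open the lens. We obtain a parametrix $P$ which, in the upper right lens, is

$$
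P=\frac{N_0}{\sqrt2}\begin{pmatrix}\mathsf h_\nu^*(\zeta)&\mathsf h_\nu(\zeta)\\-\mathsf h_{\nu'}^*(\zeta)&\mathsf h_{\nu'}(\zeta)\end{pmatrix},\qquad\mathsf h^*(\zeta)=\overline{\mathsf h(\bar\zeta)}.
\tag{S11}
$$

The second column has this form throughout the upper half-disk. The product $ZP^{-1}$ has no jumps in the disk. It is $o(1/|z|)$ at the origin because $\rho>-1$, so it is analytic.

We have $\mathsf h_\varsigma=1+i(4\varsigma^2-1)/(8\zeta)+O(\zeta^{-2})$, and $N=N_0e^{i\pi\sigma_2/4}$ in the upper half-plane. Hence, on the circle $|z|=K/T$,

$$
PN^{-1}-\mathbb 1=\frac{N_0A_0N_0^{-1}}\zeta+O(K^{-2}),\qquad A_0=\frac i8\begin{pmatrix}0&4\nu^2-1\\4\nu'^2-1&0\end{pmatrix}.
\tag{S12}
$$

Note that $\operatorname{tr}(\sigma_2A_0)=(-1)^n\rho/2$. For $\rho=0$ no disk is needed, and Eq. (S11) reduces to $N$.

### The residual problem

Let $\tilde R=ZP^{-1}$ in the disks and $\tilde R=ZN^{-1}$ elsewhere. Write its jump as $\mathbb 1+\Delta$, on a contour $\Sigma$. The estimates above give

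$$
\|\Delta\|_\infty\to0,\qquad\|\Delta\|_2^2\lesssim n^{-1+7\epsilon}+\frac1{KT}.
$$

For $\rho=0$, the last term can be replaced by $T^{-M}$.

The contour consists of boundedly many circles and graphs of bounded slope. Its Cauchy operators are therefore bounded on $L^2(\Sigma)$ uniformly in $n$ [22]. Small-norm theory [16, Sec. 7] gives $\tilde R=\mathbb 1+\tilde R_1/z+\cdots$, with

$$
\tilde R_1=-\frac1{2\pi i}\int_\Sigma\Delta+O(\|\Delta\|_2^2),\qquad
|\tilde R(z)-\mathbb 1|\lesssim\left\|\frac{\Delta}{\cdot-z}\right\|_1+\|\Delta\|_2\left\|\frac{\Delta}{\cdot-z}\right\|_2 .
$$

The jumps are analytic, and the estimates persist when radii and heights change by bounded factors. As usual, we may thus deform $\Sigma$ to keep it at a distance from $z$ comparable to the local radius or height. Since $Tn^{-1+7\epsilon}\to0$, we obtain

$$
\tilde R(z)-\mathbb 1=\begin{cases}o(1)&\text{uniformly in }z,\\O(n^{-1+3\epsilon})&\text{for }|z|\ge\beta/2,\\O(n^{-1+3\epsilon}+T^{-M})&\text{for }z\in I,\text{ if }\rho=0.\end{cases}
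\tag{S13}
$$

Also $|\tilde R_1|\lesssim\beta n^{-1+3\epsilon}+1/T$. Equation (S9) and the residue of Eq. (S12) give

$$
\operatorname{tr}(\sigma_2\tilde R_1)=(-1)^n\frac{\rho\,(1+o(1))}T+O(n^{-1+7\epsilon}+T^{-M}).
\tag{S14}
$$

## S4. Returning to the true weight

Let $\mathbf p$ and $\tilde{\mathbf p}$ be the first columns of $c_*^{\sigma_3}Y$ and $c_*^{\sigma_3}\tilde Y$. Put $\phi=\sqrt{\tilde w}\,\mathbf p$, $\psi=\sqrt{\tilde w}\,\tilde{\mathbf p}$, and $\psi^\perp=(-\psi_2,\psi_1)$.

The matrix $R=X\tilde X^{-1}$ has additive jump $J=\eta\phi\psi^\perp$. Its entries are polynomials plus Cauchy transforms of integrable functions, and it tends to $\mathbb 1$ at infinity. Hence

$$
R(z)=\mathbb 1+\frac1{2\pi i}\int\frac{J(s)\,ds}{s-z},\qquad
\mathbf p(z)-\tilde{\mathbf p}(z)=\frac1{2\pi i}\int\eta(s)\phi(s)\frac{\psi^\perp(s)\tilde{\mathbf p}(z)}{s-z}\,ds .
\tag{S15}
$$

Define the majorant

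$$
\mu(x)=\begin{cases}\min(1,T|x|)^{\rho/2},&|x|\le\beta/2,\\n^{1/6},&\beta/2<|x|\le\beta,\\n^{1/6}e^{-\xi(|x|)},&|x|>\beta.\end{cases}
$$

On $I$, $\eta$ obeys the bound in Lemma 3(d). Off $I$, Eq. (S2), Lemma 3(c) and $n\lesssim T\beta$ give $|\eta|\mu^2\lesssim T^{-M}\langle x\rangle^{-5/3}$. It follows that

$$
\iota:=\int|\eta|\mu^2\lesssim\varpi(1/T)+\frac{e_T}T+T^{-M},
\tag{S16}
$$

$$
\varepsilon_n:=\sup_x\int\frac{|\eta(s)|\mu(s)^2}{|s-x|+1/T}\,ds\lesssim\varpi(1/T)\log T+e_T+\frac1T\to0 .
$$

The last limit uses the Dini condition.

**Lemma 4.**

*(a) $|\psi|\lesssim\mu$ and $|\phi-\psi|\lesssim\varepsilon_n\mu$ on $\mathbb R$.*

*(b) $R(z)\to\mathbb 1$ uniformly for $|z|\ge c/T$, and uniformly for all $z$ if $\Phi$ is regular. In the edge disks, $|R-\mathbb 1|\lesssim(\varpi(1/T)+1/T)/\beta$.*

*(c) The coefficient of $1/z$ in $R$ satisfies $|R_1|\lesssim\iota$ and*

$$
R_1=-\frac1{2\pi i}\int\eta\,\psi\psi^\perp+O(\|\eta\mu\|_2^2).
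$$

*Proof.* (a) We first show that

$$
\sqrt{\tilde w(x)}\,|\tilde{\mathbf p}(z)|\lesssim\mu(x)\qquad(x\in\mathbb R,\ |z-x|\le4/T).
\tag{S17}
$$

The vector $\tilde{\mathbf p}$ is $\mathcal E$ times the first column of $\tilde X$. By Sec. S3, that column is $O(\min(1,T|z|)^{\rho/2})$ in this strip for $|\operatorname{Re}z|\le3\beta/4$, and is $O(n^{1/6})$ elsewhere.

The Cauchy transform $\int\sigma(s)\,ds/(z-s)$ has boundary values $Q'/2\mp i\pi\sigma=O(T)$. By the maximum principle it is $O(T)$ everywhere. The logarithmic potentials of $\sigma$ and $\tilde\sigma$ differ by $O(1)$. With Eq. (S4), this shows that $|z|^{\rho/2}|\mathcal E(z)|$ changes by a bounded factor over distance $4/T$. Finally, $\sqrt{\tilde w}\,|\mathcal E|$ equals $1$ on $(-\beta,\beta)$ and is comparable to $e^{-\xi(|x|)}$ outside. This proves (S17).

Now let $|z-x|\le1/T$. Using $\psi^\perp(s)\tilde{\mathbf p}(s)=0$ and Cauchy's estimate when $|s-x|\le2/T$, we get

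$$
\sqrt{\tilde w(x)}\left|\frac{\psi^\perp(s)\tilde{\mathbf p}(z)}{s-z}\right|\lesssim\frac{\mu(s)\mu(x)}{|s-x|+1/T}.
$$

Equation (S15) then gives

$$
\sqrt{\tilde w(x)}\,|\mathbf p(z)-\tilde{\mathbf p}(z)|\lesssim\varepsilon_n\,\mu(x)\sup_{\mathbb R}\frac{|\phi|}\mu .
$$

The supremum is finite for each $n$, since $\mu/\sqrt{\tilde w}$ is locally bounded below and grows like $|x|^n$. As $\varepsilon_n\to0$, the supremum is bounded uniformly in $n$. This proves (a). It also extends (S17) to $\mathbf p$ for $|z-x|\le1/T$.

(b) Assume $c\le1$ and put $h=c/(4T)$. The part of the integral for $R$ with $|s-z|\ge h$ is $O(\varepsilon_n)$. If the remaining part is nonempty, then $|x|\ge3h$, and it is bounded by a constant times

$$
|J(x)|+\int_{|s-x|<h}\frac{|J(s)-J(x)|}{|s-x|}\,ds .
$$

Suppose $|x|\le\beta/2$. On this interval $J\to0$ uniformly. Cauchy's estimates for $\mathbf p,\tilde{\mathbf p},\tilde v$, together with Eq. (S2) and Assumption L, give

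$$
|J(s)-J(x)|\lesssim\varpi(|s-x|)+(T|s-x|)^{1/2}.
$$

The integral is thus at most a constant times

$$
\int_0^{h}\frac{\varpi(t)}t\,dt+\int_0^1\min(o(1),\sqrt t)\,\frac{dt}t,
$$

which tends to zero. For regular $\Phi$, the argument needs no lower bound on $|x|$.

Suppose $|x|>\beta/2$. Then $|J|\lesssim T^{-M}|x|^{-5/3}$, and the Hölder-$1/2$ constant of $J$ is bounded by a fixed power of $|x|$. So the remaining part is $O(T^{-M}|x|^{-5/3}\log|x|)$. In the edge disks, the part with $|s-z|\ge h$ is $O((\iota+T^{-M})/\beta)$. This gives the last claim.

(c) The first bound is immediate from (a). By the Christoffel–Darboux formula, Eq. (S15) reads $\phi-\psi=-\Pi(\eta\phi)$. Here $\Pi$ is the orthogonal projection in $L^2(\mathbb R)$ onto $\sqrt{\tilde w}$ times the polynomials of degree below $n$. Hence $\|\phi-\psi\|_2\lesssim\|\eta\mu\|_2$, and Cauchy–Schwarz finishes the proof. ∎

We have $X_1=-\frac\beta2\sigma_2+\tilde R_1+R_1$. By Eq. (S6),

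$$
b_n=\frac\beta2-\frac12\operatorname{tr}\big(\sigma_2(\tilde R_1+R_1)\big)+O\!\left(\frac{|\tilde R_1|^2+|R_1|^2}\beta\right).
$$

Equation (S14) now gives

$$
s_n=-\frac{\rho\,(1+o(1))}{2T}+O(\iota+n^{-1+7\epsilon}+T^{-M}).
\tag{S18}
$$

For $\rho=0$ we can be more precise. On $I$ we have $\psi=\sqrt{\tilde w}\,\mathcal E_+\tilde RN_+(1,\mathcal S)^T$, with $\tilde w\mathcal E_+^2=1/\mathcal S$ and $|\mathcal S|=1$. Since $N^TN=\mathbb 1$, Eq. (S13) gives

$$
\operatorname{tr}(\sigma_2\psi\psi^\perp)=i\psi^T\psi=2i\operatorname{Re}\mathcal S+O(n^{-1+3\epsilon}+T^{-M}).
$$

Lemma 4(c) then yields

$$
s_n=\frac{(-1)^n}{2\pi}\operatorname{Re}\int_I\eta\,\mathcal S\,dx+O\!\left(\|\eta\|_{L^2(I)}^2+n^{-1+7\epsilon}+T^{-M}\right).
\tag{S19}
$$

## S5. Proofs of Theorems 1, 2 and 4(a)

**Proof of Theorem 1.** Equation (S18) gives $s_n\to0$. Lemma 1(c) then gives $T_n\sim\sum_{k\le n}1/b_k$. Also,

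$$
\frac{(X_1)_{12}}{ib_n}=1+O\!\left(n^{-1+3\epsilon}+\frac\iota\beta\right).
$$

Opening the lens does not change the second column. So by Eq. (S6), $b_nG_n$ equals, up to this factor, $-i$ times the ratio of the entries in the second column of $R\tilde RP$. Here $P$ means $N$ outside the disks. By Eq. (S13) and Lemma 4(b), it suffices to evaluate $\mathsf m=-iP_{12}/P_{22}$ and check that it is bounded.

Outside the disks, $\mathsf m=(z-r(z))/\beta$. In the origin disk, Eq. (S11) gives $\mathsf m=-i\mathsf h_\nu(\zeta)/\mathsf h_{\nu'}(\zeta)+o(1)$, with $\zeta=Tz/2+o(1)$. The Hankel ratio is bounded and uniformly continuous for $|\zeta|\ge c/4$, and tends to $1$ at infinity.

In the right edge disk, put $\varkappa=f^{-1/2}\mathcal A'(f)/\mathcal A(f)$ and $\mathsf t=\tanh\log F$. The rows $(\pm i,1)$ are left eigenvectors of $\sigma_2$, so

$$
\frac{1-\mathsf m}{1+\mathsf m}=a^2\,\frac{\varkappa+\mathsf t}{1+\varkappa\mathsf t}.
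$$

We have $|\varkappa|\lesssim1+|f|^{-1/2}$ and $a^2f^{-1/2}\sim\sqrt{d_n/2\beta}$. Equation (S5) gives $|\mathsf t|\lesssim\beta^{-1}\min(1,|f|^{1/2})$. Thus $\mathsf m=1+o(1)$ throughout the disk, which completes (a).

For bounded $f$, the same identity gives the expansion in (b) for $\mathsf m$. The corrections from $R$, $\tilde R$ and $X_1$ are $O(n^{-1+3\epsilon}+\varpi(1/T)/\beta)$. Either hypothesis of (b) makes this $o(n^{-1/3})$. ∎

**Proof of Theorem 4(a).** Equation (S6) gives $p_n^2\tilde w\sim|\phi_1|^2/(\pi\beta)$. For $0<x<1/T$, Eq. (S11) and Lemma 4(a) give

$$
|\phi_1|=\sqrt{\pi\zeta}\,|J_\nu(\zeta)|+o(\mu),\qquad\nu=(\rho-1)/2 .
$$

By Lemma 3(a), $\tilde w(x)\sim(Tx)^\rho w(1/T)$ there. Letting $x\downarrow0$ gives

$$
\beta\,p_n(0)^2\,w(1/T)\to\frac{2^{1-2\rho}}{\Gamma(\frac{1+\rho}2)^2}.
$$

Since $\beta\sim2b_n$ and $\Phi=2\pi w$, this is the claim. ∎

**Proof of Theorem 2.** Assumption L holds with $U_1=Q$. Then $v_1=1$ and $xU_2'=\rho-\rho_{\rm eff}-\lambda$. By Eq. (S16), $\iota=o(1/T)$. Equation (S18) therefore proves the first claim for $\rho\ne0$.

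Let $\rho=0$ and put $\varrho=\rho_{\rm eff}(1/T)$. The function $|\rho_{\rm eff}|$ is slowly varying at $0$, while $\lambda=O(x^2)$. Potter's bounds give $e_T\lesssim|\varrho|$, and

$$
\frac{V_2(t)/V_2(1)-1}\varrho\to-\log|t|
$$

locally uniformly for $t\neq0$. By the estimates in Lemma 3, it follows that

$$
\frac{\eta(x/T)}\varrho\to\big(\log|\cdot|-k*\log|\cdot|\big)(\delta x),
$$

with integrable majorant $\{x\}^{2\gamma}\langle x\rangle^{-2}$. The Fourier transform of $\log|x|$ is $-\pi/|t|$ away from $0$, and $\hat k(1/\delta)=0$. Also $(-1)^n\mathcal S(x/T)\to e^{ix}$ by Eq. (S10). Hence $(-1)^n\int_I\eta\mathcal S\sim-\pi\varrho/T$. Since $\|\eta\|^2_{L^2(I)}\lesssim\varrho^2/T$, Eq. (S19) gives $s_n\sim-\varrho/(2T)$.

It remains to prove Eq. (3) for $|\rho|<1$. We have

$$
C(T)=-\frac1{\pi T}\int_0^\infty\Phi'(\omega)\sin(T\omega)\,d\omega,\qquad
\int_{-T}^TC=\frac2\pi\int_0^\infty\frac{\Phi(\omega)}\omega\sin(T\omega)\,d\omega .
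$$

Both $g=\Phi'$ and $g=\Phi/\omega$ vary regularly at $0$ with index $\rho-1$. They satisfy $|g'|\lesssim|g|/\omega$ near $0$, and $g'$ is integrable away from $0$. Use dominated convergence on $[0,K'/T]$, integrate by parts on the rest, and let $K'\to\infty$. This gives

$$
\int_0^\infty g(\omega)\sin(T\omega)\,d\omega\sim\frac{g(1/T)}T\int_0^\infty x^{\rho-1}\sin x\,dx .
$$

The last integral is positive. The ratio in Eq. (3) is therefore asymptotic to $-\rho_{\rm eff}(1/T)/(2T)$. ∎

## S6. Integrable tails: proofs of Theorems 3 and 4(b)

Under the hypotheses of Theorem 3, $u=\log v$ has compact support and lies in a Sobolev space $W^{\kappa,2}$ with $\kappa>1/2$. In particular, $\Phi$ is regular and $\hat u\in L^1\cap L^\infty$. The transform of $u^-$ is supported on $t\ge0$, and that of $u^+$ on $t\le0$.

Define the scattering function $S=e^{u^--u^+}$. By evenness, $S(0)=1$. Let $\chi$ be a smooth even cutoff equal to $1$ on $I$, and put $\chi_n=\chi e^{i\vartheta_n}$.

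### Reduction to the scattering function

**Lemma 5.** *If $p<3$ and $u\in W^{\kappa,2}$ with $\kappa>1/2$, then*

$$
s_n=-\frac1{2\pi}\widehat{\chi_nS}(T)+O(T^{-2\kappa}+n^{-1+7\epsilon}).
$$

*Proof.* In the variable $\tanh x$, the function $\tilde v$ is, up to a factor $1+O(T^{-M})$, a smooth frequency truncation of $v$ at scale $\delta T$. Sobolev regularity of compactly supported functions is preserved by smooth changes of variable. So $\tilde v-v$, $\tilde u-u$ and $\tilde u^+-u^+$ are $O(T^{-\kappa})$ in $L^2(\mathbb R)$, and $\eta$ is $O(T^{-\kappa})$ in $L^2(I)$.

On $I$, Eqs. (S2), (S3) and (S7) give

$$
(-1)^n\mathcal S=e^{i(Tx+\vartheta_n)}e^{-2\tilde u^+}\tilde v\,\big(1+O(\beta^{-2}+T^{-M})\big),\qquad
\eta\tilde v=\tilde v-v+O\big((\tilde v-v)^2+T^{-M}\big).
$$

The real parts of $\tilde u^+$ and $u^+$ are bounded, so $|e^{-2\tilde u^+}-e^{-2u^+}|\lesssim|\tilde u^+-u^+|$. By Cauchy–Schwarz and $\beta^{-4}\lesssim1/n$,

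$$
(-1)^n\int_I\eta\mathcal S=\int\chi_ne^{iTx}e^{-2u^+}(\tilde v-v)\,dx+O(T^{-2\kappa}+n^{-1}).
$$

The term with $\tilde v$ is $O(T^{-M})$. Indeed, $e^{-2u^+}$ is a superposition of $e^{itx}$, $t\ge0$, with bounded total mass. Similarly, $\tilde v$ is a superposition of $e^{it'\tau(x)}$, $|t'|\le1$, with total mass $O(T)$. The phase $(T+t)x+t'\tau(x)$ has derivative at least $(T+t)/2$ when $\delta\le1/2$, and its higher derivatives are $O(T)$. Repeated integration by parts, with Lemma 1(d), gives the bound.

Finally, $e^{-2u^+}v=S$, and $\widehat{\chi_nS}$ is real by symmetry. Equation (S19) completes the proof. ∎

### An algebra of tails

Extend $m$ evenly. Let $\mathfrak A_m$ consist of the functions $f=c+f_0$ such that $|\hat f_0|\lesssim m$ and

$$
\mathsf L(f)=\lim_{t\to+\infty}\frac{\hat f_0(t)}{m(t)}
$$

exists. Give it the norm $\|f\|=|c|+\|\hat f_0/m\|_\infty$. The next lemma is a version of the theorem of Chover, Ney and Wainger [23], and we prove it by Brandenburg's argument [24].

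**Lemma 6.** *If $f\in\mathfrak A_m$ and $\Theta$ is analytic near the closure of $f(\mathbb R)$, then $\Theta\circ f\in\mathfrak A_m$ and $\mathsf L(\Theta\circ f)=\Theta'(f(0))\,\mathsf L(f)$.*

*Proof.* Let $\|\cdot\|_W$ be the Wiener algebra norm. Split convolutions at $t/2$ and use $m(t/2)\lesssim m(t)$. This gives

$$
\|fg\|\lesssim\|f\|\,\|g\|_W+\|f\|_W\|g\|,\qquad\mathsf L(fg)=\mathsf L(f)g(0)+f(0)\mathsf L(g),
$$

the second by dominated convergence. Applied to $f^j\cdot f^j$, the first bound shows that the spectral radius in $\mathfrak A_m$ equals that in the Wiener algebra, namely $\sup|f|$. Every character is thus continuous in the supremum norm. By density in $C(\mathbb R\cup\{\infty\})$, it is a point evaluation. So the holomorphic functional calculus applies, and the product rule for $\mathsf L$ gives the formula. ∎

Smooth compactly supported functions lie in $\mathfrak A_m$ and have $\mathsf L=0$.

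### Proof of Theorem 3(a)

We have $w\in\mathfrak A_m$ with $\mathsf L(w)=A$, and $e^{-u}=1-\chi+\chi e^Qw$. By Lemma 6, $u\in\mathfrak A_m$ and $\mathsf L(u)=-A/w(0)$. Then $u^\pm\in\mathfrak A_m$, with $\mathsf L(u^+)=0$ and $\mathsf L(u^-)=\mathsf L(u)$. Hence $\mathsf L(S)=-A/w(0)$.

By Lemma 1(d), the $\chi_n$ form a bounded family in $C_c^\infty$, and $\chi_n(0)=1$. Dominated convergence gives

$$
\widehat{\chi_nS}(T)=(\mathsf L(S)+o(1))\,m(T).
$$

Now $u\in W^{\kappa,2}$ for every $\kappa<\alpha-1/2$. As $\alpha>1$, we can arrange $2\kappa>\alpha$. Since $\alpha(1-1/p)<1$, we can also choose $\epsilon$ so that $n^{-1+7\epsilon}=o(m(T))$. Lemma 5 gives the result. ∎

### Proof of Theorem 3(b)

Suppose $u\in W^{\kappa,2}$ with $\kappa>1/2$. If $2\kappa>\alpha$, put $m_1=m$. Otherwise put $m_1=\langle t\rangle^{-\alpha_1}$, for any $1<\alpha_1<2\kappa$. Say that a function has *property* $(*)$ if its Fourier transform is bounded, and its ratio to $m_1$ converges as $t\to+\infty$.

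Let $g=\chi e^{i\vartheta}S$. For $p=1$ we have $T=n^{o(1)}$. So Lemmas 1(d) and 5 show that $\hat g(T_n)/m_1(T_n)$ converges. The function $\hat g$ is Lipschitz, and $T_{n+1}-T_n\lesssim n^{-1/2}$. Hence $g$ has property $(*)$.

Take a smooth $\chi_1$ supported in $I$ and equal to $1$ near $[-L,L]$. Multiplication by $\chi_1e^{-i\vartheta}$ preserves $(*)$, so $\chi_1S$ has it too. The function $(1-\chi_1)S-1$ is smooth with integrable derivatives, so its transform decays rapidly at infinity. The transform of $S-1$ is bounded because $\hat u\in L^1\cap L^\infty$. Thus $S-1$ has property $(*)$.

Next use $e^{u^-}=Se^{u^+}$. For $t>0$ it gives

$$
\widehat{(e^{u^-}-1)}(t)=\widehat{(S-1)}(t)+\frac1{2\pi}\int_0^\infty\widehat{(S-1)}(t+t')\,\widehat{(e^{u^+}-1)}(-t')\,dt' .
$$

The last factor is integrable, and the left side vanishes for $t<0$. By dominated convergence, $e^{u^-}\in\mathfrak A_{m_1}$. Its conjugate $e^{u^+}$ lies in $\mathfrak A_{m_1}$ as well. Lemma 6, applied to the logarithm of their product, gives $u\in\mathfrak A_{m_1}$.

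If $2\kappa\le\alpha$, it follows that $u\in W^{\kappa',2}$ for every $\kappa'<2\kappa-1/2$. We can therefore multiply $\kappa-1/2$ by $3/2$ and repeat the argument. After finitely many steps $2\kappa>\alpha$, and then $u\in\mathfrak A_m$.

Since $e^{-Q}$ is a Schwartz function, $w=e^{-Q}e^{-u}\in\mathfrak A_m$. That is, $C(t)=(A+o(1))m(t)$ for some $A$. Part (a) identifies $A=B\Phi(0)$. ∎

### Proof of Theorem 4(b)

By evenness, $G_0(i0)=-i\pi w(0)p_0^2$. The recursion for $G_n$ then gives $G_n(i0)=-i\pi w(0)p_n(0)^2$ for even $n$. This is the first claim.

For even $k$ we have $\Phi^{\rm est}_{k+2}/\Phi_k^{\rm est}=b_kb_{k+2}/b_{k+1}^2$. Theorem 3(a) and Lemma 1(c) give

$$
\log\frac{\Phi^{\rm est}_{k+2}}{\Phi_k^{\rm est}}
=\left(\frac{8A}{\Phi(0)}+o(1)\right)\frac{m(T_k)}{\beta_k}+O(k^{-2})
=\left(\frac{2A}{\Phi(0)}+o(1)\right)\int_{T_k}^{T_{k+2}}m+O(k^{-2}).
$$

Sum over even $k\ge n$, using $\Phi_k^{\rm est}\to\Phi(0)$ from part (a). The accumulated error $O(1/n)$ is $o(\int_{T_n}^\infty m)$, because $\alpha(1-1/p)<1$. Exponentiating proves the theorem. ∎
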